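# Sharp Dependence on the Number and Frequencies of Labels in Multi-Instance Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-instance partial label learning, a classifier with $c$ labels is trained on tuples of $M$ instances, and only a function $\sigma$ of their labels is observed. Wang, Tsamoura and Roth showed that if $\sigma$ is $M$-unambiguous, empirical risk minimization (ERM) reaches error $\epsilon$ with about $c^{2M-2}d/\epsilon^M$ samples, where $d$ is the Natarajan dimension. We determine the worst-case sample complexity under the same assumptions, jointly in all parameters and up to factors polylogarithmic in the bound. First, we replace $c^{2M-2}$ by $(2c-2)^{M-1}$ for ERM and prove that this is optimal among proper learners. Second, we give an improper learner with factor $(c-1)^{M-1}$ and prove that this is optimal among all learners. The same learner adapts to the unknown label frequencies, and its error after $m$ samples is $O(\log^2 m/m)$ on every fixed realizable distribution. Finally, we extend the results to random transitions.

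## 1 Introduction

A learner receives tuples $(x_1,\dots,x_M)$ of independent instances. Their labels $y_1,\dots,y_M$ are withheld, and each tuple comes only with the weak label $s=\sigma(y_1,\dots,y_M)$ for a known *transition* $\sigma$. The task is to classify single instances. Wang, Tsamoura and Roth [1] introduced this model, *multi-instance partial label learning* (multi-instance PLL), to analyze neuro-symbolic training.

Their main theorem assumes that $\sigma$ is *$M$-unambiguous*, meaning that the $c$ values $\sigma(a,\dots,a)$ are distinct. It states that, in the realizable case, ERM has error below $\epsilon$ with probability $1-\delta$ once the number of tuples is of order

$$\frac{c^{2M-2}}{\epsilon^M}\left(d\log(6cMd)\log\frac{c^{2M-2}}{\epsilon^M}+\log\frac1\delta\right).\tag{1}$$

**Example 1 (Product of four digits).** Let $s$ be the product of four handwritten digits, so $c=10$ and $M=4$. The factor $c^{2M-2}$ equals $10^6$. Our analysis replaces it by $19^3=6859$, and the underlying risk inequality fails for some $4$-unambiguous transition with any constant below $18^3=5832$.

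The bound (1) raises two questions. *How must the sample size grow with the number of labels? And which distributions force the factor $\epsilon^{-M}$?* The table summarizes our answers. Here $D=d+\log(1/\delta)$, and the lower bounds are for the worst transition and class, with $\epsilon\le 1/(20M)$.

| Learner | Distributions | Sample complexity |
|---|---|---|
| ERM, by [1] | all | $\tilde O\big(c^{2M-2}D/\epsilon^M\big)$ |
| ERM, and the best proper learner | all | $\tilde\Theta\big((2c-2)^{M-1}D/\epsilon^M\big)$ |
| Our learner, and the best learner | all | $\tilde\Theta\big((c-1)^{M-1}D/\epsilon^M\big)$ |
| Our learner | labels rarer than $\theta$ have total mass $\le\epsilon/2$ | $\tilde O\big(D/(\epsilon\,\theta^{M-1})\big)$ |

**Contributions.**

- We sharpen the inequality that converts partial risk into classification risk. This improves (1) for the same algorithm under the same hypotheses (Section 3).
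- We combine $O(M\log m)$ consistent classifiers into a learner whose error is governed by the hidden label frequencies, which it does not need to know (Section 4).
- We prove matching lower bounds. In particular, proper learning costs a factor exponential in $M$ (Section 5).
- We extend the upper and lower bounds to random transitions (Section 6).

Complete proofs are given in the appendix.

## 2 Preliminaries

Let $\mathcal Y=\{0,\dots,c-1\}$, with $c\ge2$ and $M\ge2$. We write $a^M$ for the *diagonal* label vector $(a,\dots,a)$, and $f(\mathbf x)$ for $(f(x_1),\dots,f(x_M))$. The letter $C$ denotes universal constants. We adopt the usual measurability conventions of VC theory.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polynomial in $M$, in $\log c$ and in the logarithm of the displayed expression. They hide nothing that depends on $\sigma$. In the worst-case bounds we have $M\le\log_2(\epsilon^{-M})$, so the powers of $M$ are themselves polylogarithmic in the bound.

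**Classifiers and risks.** The class $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ has Natarajan dimension at most $d$, where $d\geq 1$. For $(X,Y)\sim\mathcal D$ and a vector $(\mathbf X,\mathbf Y)$ of $M$ independent copies, the *risk* and the *partial risk* are

$$R(f)=\mathbb P(f(X)\ne Y),\qquad R_{\mathsf P}(f)=\mathbb P\big(\sigma(f(\mathbf X))\ne\sigma(\mathbf Y)\big).$$

**Label frequencies.** Put $p_a=\mathbb P(Y=a)$. The total mass of the labels rarer than $\theta$ is

$$\ell(\theta)=\sum_{a:\,p_a<\theta}p_a .$$

Some label has frequency at least $1/c$. Hence

$$\ell(\theta)\le(c-1)\theta\qquad\text{for }\theta\le1/c.\tag{2}$$

## 3 Learning by ERM Under a Known Transition

**Problem setting.** The learner observes $m\ge2$ independent copies $(\mathbf x_j,s_j)$ of $(\mathbf X,\sigma(\mathbf Y))$. As in [1], the problem is *realizable* if some $f^*\in\mathcal F$ has $R_{\mathsf P}(f^*)=0$. The ERM solutions then form the set

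$$V=\{f\in\mathcal F:\ \sigma(f(\mathbf x_j))=s_j\text{ for all }j\}.$$

A learner is *proper* if its output always lies in $\mathcal F$. For a confidence parameter $\delta\in(0,1)$, put

$$N=(2mMc^2)^d,\qquad \Delta=\frac4m\log\frac{24N^2}{\delta}=O\!\left(\frac{d\log(mMc)+\log(1/\delta)}{m}\right).$$

**Definition 1 ($M$-unambiguity [1]).** The transition $\sigma$ is *$M$-unambiguous* if $\sigma(a^M)\ne\sigma(b^M)$ whenever $a\ne b$.

**Example 2 (Unanimity).** Let $\sigma_0(a^M)=a$, and let $\sigma_0(\mathbf y)=0$ for every non-diagonal $\mathbf y$. This transition is $M$-unambiguous. For $c=2$ it is the Boolean AND.

### 3.1 From Partial Risk to Classification Risk

The proof in [1] counts the tuples in which one confusion $a\to b$ occurs $M$ times. There are $c(c-1)$ confusions, and this gives $R(f)^M\le(c(c-1))^{M-1}R_{\mathsf P}(f)$. We instead view the confusions as edges of a bipartite graph on $2c$ vertices. The relevant count is then the number of edges in a forest.

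**Lemma 1 (Risk transfer).** *If $\sigma$ is $M$-unambiguous, then for every distribution and every classifier $f$,*

$$R(f)^M\le\kappa\,R_{\mathsf P}(f),\qquad\text{where }\ \kappa=\min\big\{(2c-1)^{M-1},\ 22M^2(2c-2)^{M-1}\big\}.$$

*For $\sigma_0$, every value of $R(f)$ in $[0,1]$ is attained by an example with $R(f)^M=(2c-2)^{M-1}R_{\mathsf P}(f)$.*

Thus $\kappa$ is asymptotically the best constant as $c\to\infty$ with $M$ fixed. It also has the best exponential base as $M\to\infty$ with $c$ fixed.

The second term of $\kappa$ comes from a stronger statement about mistakes that involve only frequent labels.

**Definition 2 (Conflict mass).** For a classifier $f$, let $q_b=\mathbb P(f(X)=b)$. Its *conflict mass at level $\theta>0$* is

$$\operatorname{conf}_\theta(f)=\mathbb P\big(f(X)\ne Y,\ p_Y\ge\theta,\ q_{f(X)}\ge\theta\big).$$

**Lemma 2 (Linear bound on conflicts).** *If $\sigma$ is $M$-unambiguous, then for every distribution, every $f$ and every $\theta>0$,*

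$$\operatorname{conf}_\theta(f)\le\frac{8M}{\theta^{M-1}}\,R_{\mathsf P}(f).$$

This bound is linear in the partial risk and does not involve $c$.

### 3.2 ERM Learnability

**Theorem 1 (ERM under $M$-unambiguity).** *Suppose that $\sigma$ is $M$-unambiguous and the problem is realizable. Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in V$ has $R(f)<\epsilon$, provided that*

$$m\ge C\,\frac{\kappa}{\epsilon^M}\left(d\log\frac{cMd\,\kappa}{\epsilon^M}+\log\frac1\delta\right).$$

**Remark.** Since $\kappa\le c^{2M-2}$, this requirement never exceeds (1) by more than a universal constant. Its leading factor is smaller by at least $(c/2)^{M-1}$.

## 4 Learning Beyond ERM

Lemma 2 leaves two kinds of mistakes uncontrolled: those where the true label is rare, and those where the classifier outputs a label that it rarely predicts. The second kind can slow down ERM even on a fixed distribution.

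**Example 3.** Let $\sigma$ be AND, let $X$ be uniform on $[0,1]$, and let $Y=0$. Take the class of thresholds $f_t(x)=\mathbb 1\{x<t\}$. For $t=(2m)^{-1/M}$, the classifier $f_t$ lies in $V$ with probability $(1-t^M)^m\ge1/2$. Its risk is $(2m)^{-1/M}$.

Our learner avoids such mistakes by keeping several consistent classifiers. On each input, it follows the one that makes its own prediction most frequently.

**The learner.** Use the first instance of each tuple to define

$$\hat q_f(x)=\frac1m\big|\{j:f(x_{j1})=f(x)\}\big|,\qquad H_{f,t}=\{x:\hat q_f(x)\ge t\}.$$

Let $K=4M$, $\tau=1/(6M)$, $L=1+\lceil6\log m\rceil$ and $t_i=(1-\tau)^{2i}$.

1. For each $t\in\{t_1,\dots,t_L\}$, select $f_{t,1},\dots,f_{t,K}\in V$ greedily. The classifier $f_{t,k}$ maximizes, over $f\in V$, the number of indices $j$ with $x_{j2}\in H_{f,t}\setminus\bigcup_{k'<k}H_{f_{t,k'},t}$.
2. On input $x$, output $\hat g(x)=f(x)$, where $f$ has the largest $\hat q_f(x)$ among the $KL$ selected classifiers. Break ties by order of selection.

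The learner does not use $d$, $\epsilon$, $\delta$ or $p$.

**Theorem 2 (Frequency-adaptive error bound).** *Suppose that $\sigma$ is $M$-unambiguous and the problem is realizable. With probability at least $1-\delta$,*

$$R(\hat g)\le\inf_{0<\theta\le1}\left\{\Big(1+\frac1M\Big)\ell(\theta)+\frac{CM^2\Delta\log m}{\theta^{M-1}}\right\}.\tag{3}$$

**Corollary 1.** *Under the same assumptions, each of the following holds with probability at least $1-\delta$.*

- *(a) If $\ell(\theta)\le\epsilon$, then $\tilde O\big(D/(\epsilon\theta^{M-1})\big)$ samples give $R(\hat g)\le(1+2/M)\epsilon$.*
- *(b) For $\epsilon\le1/2$ and any label frequencies, $\tilde O\big((c-1)^{M-1}D/\epsilon^M\big)$ samples give $R(\hat g)\le\epsilon$.*
- *(c) If $p_{\min}$ is the smallest nonzero label frequency, then $R(\hat g)\le CM^2\Delta\log m/p_{\min}^{M-1}$.*

**Remark.** Part (c) gives the rate $O(\log^2m/m)$ on every fixed realizable distribution. Proposition 1 of [1] obtains a nearly linear rate, uniformly over distributions, by additionally requiring $\sigma$ to be 1-unambiguous. That condition excludes AND, maximum and the product of digits, all of which part (c) covers.

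## 5 Lower Bounds

One construction, based on the unanimity transition, handles all three regimes. The bounds apply to randomized learners, even if they know the distribution of $X$ and the label frequencies.

**Theorem 3 (Lower bound for given label frequencies).** *Let $p$ be a distribution on $\mathcal Y$ whose largest entry is $p_0$. Let $d\ge1$ and $0<\delta\le1/4$, and let $\theta,w>0$ satisfy*

$$w\le\frac{p_0}{8M},\qquad w\le\sum_{a\ne0:\ p_a\le\theta}p_a .$$

*There are a class of Natarajan dimension $d$ and a family of realizable distributions, all with label frequencies $p$, with the following property. If $\sigma=\sigma_0$ and*

$$m\le\frac{\max\{d,\log(1/(2\delta))\}}{8M^2\,w\,\theta^{M-1}},\tag{4}$$

*then every learner, on some distribution in the family, has risk above $(1-1/M)w$ with probability greater than $\delta$. For proper learners, the same holds with $2(1-1/M)w$.*

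**Remark.** Let $\theta_\epsilon$ be the least $\theta$ with $\sum_{a:p_a\le\theta}p_a>\epsilon$, so that $\ell(\theta_\epsilon)\le\epsilon$. If $\epsilon\le\min\{p_0/(8M),\,1-p_0\}$, Theorem 3 applies with $w=\epsilon$ and $\theta=\theta_\epsilon$. Risk $(1-1/M)\epsilon$ then requires $\tilde\Omega\big(D/(\epsilon\theta_\epsilon^{M-1})\big)$ samples. By Corollary 1(a), this order of samples gives risk $(1+2/M)\epsilon$. In this sense (3) is tight for each frequency vector separately.

Now let $m^*$ be the least sample size such that, for every $M$-unambiguous $\sigma$ and every class of Natarajan dimension at most $d$, some learner has risk at most $\epsilon$ with probability at least $1-\delta$ on all realizable distributions. Define $m^*_{\rm prop}$ in the same way for proper learners.

**Theorem 4 (Optimal sample complexity).** *For all $c,M\ge2$, $d\ge1$, $0<\epsilon\le1/(20M)$ and $0<\delta\le1/4$,*

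$$m^*=\tilde\Theta\!\left(\frac{(c-1)^{M-1}}{\epsilon^M}\Big(d+\log\frac1\delta\Big)\right),\qquad m^*_{\rm prop}=\tilde\Theta\!\left(\frac{(2c-2)^{M-1}}{\epsilon^M}\Big(d+\log\frac1\delta\Big)\right).$$

*The first rate is attained by $\hat g$, and the second by every ERM rule.*

## 6 Learning Under a Random Transition

**Problem setting.** Suppose that $Y=f^*(X)$ for some $f^*\in\mathcal F$. Given the tuple, the weak label is now drawn from a known distribution $Q_{\mathbf y}$ on a finite set. Let $h$ be the Hellinger metric, normalized by $h^2(Q,Q')=1-\sum_s\sqrt{Q(s)Q'(s)}$, and put

$$\gamma=\min_{a\ne b}h(Q_{a^M},Q_{b^M}).$$

A deterministic $M$-unambiguous transition has $\gamma=1$. If $\gamma=0$, two different constant classifiers generate the same data, so a class containing both is not learnable. We show that $\gamma>0$ suffices, with no condition on the non-diagonal vectors.

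Let $\Lambda(f)=\prod_jQ_{f(\mathbf x_j)}(s_j)$ be the likelihood, and redefine

$$V=\Big\{f\in\mathcal F:\ \Lambda(f)\ge\frac{\delta}{9N}\max_{f'\in\mathcal F}\Lambda(f')\Big\}.$$

**Theorem 5 (Random transitions).** *Let $\gamma>0$. With probability at least $1-\delta$, the learner $\hat g$ satisfies (3) with the second term multiplied by $48M/\gamma^2$, and every $f\in V$ satisfies*

$$R(f)^M\le CM^3(2c-2)^{M-1}\Delta/\gamma^2 .$$

*Conversely, for each $\gamma\in(0,1]$ there is a random transition with this value of $\gamma$ for which Theorem 3 holds with the right side of (4) multiplied by $\gamma^{-2}$.*

Both rates in Theorem 4 are therefore multiplied by $\gamma^{-2}$ in this setting.

## 7 Related Work

**Multi-instance PLL and neuro-symbolic learning.** The model, the notion of $M$-unambiguity and the strategy of bounding the risk by the partial risk are due to [1]. The closest later work is by Tsamoura, Wang and Roth [2]. They bound class-specific risks by the value of a nonlinear program that depends on $\sigma$ and on the label frequencies. Their closed-form relaxation for $M=2$ recovers the constant $c(c-1)$ of [1]. They also propose algorithms that constrain the predicted label frequencies, and Lemma 2 gives one explanation of why this can help.

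He and Li [3] characterize learnability through a constraint satisfaction problem, assuming that hypotheses group the instances exactly by their true labels. Takemura, Inoue and Nishino [4] study when constraints determine a finite concept mapping. Neither gives bounds for general classes of finite Natarajan dimension.

**Learning from bags.** For binary labels and the OR transition, learning from bags of independent instances goes back to work including Blum and Kalai [5]. Sabato, Srebro and Tishby [6] analyze the role of the label frequency in that case. Li et al. [7] prove fast rates for label proportions. These results use the form of a particular transition.

**Techniques.** The decomposition into successive maximal forests is the one used for sparse connectivity certificates by Nagamochi and Ibaraki [8]. Lemma 2 combines a standard hybrid argument with Foster's theorem on effective resistances [9], of which we reprove the version we need. Electrical networks also appear in the work of Chen et al. [10] on hidden correspondences, where the graph links individual inputs to candidate labels. Our lower bound adapts the rare-points construction of Ehrenfeucht et al. [11]. The likelihood step in Theorem 5 is the standard Hellinger argument; see [12]. Gaps between proper and improper learners in fully supervised multiclass learning were shown by Daniely and Shalev-Shwartz [13].

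## 8 Conclusions

Under $M$-unambiguity, the optimal label factor is $(2c-2)^{M-1}$ for proper learners and $(c-1)^{M-1}$ for general learners. For our learner, the slow rate $\epsilon^{-M}$ arises only from rare true labels.

Some questions remain. Our sample bounds leave gaps that are polynomial in $M$ and logarithmic in the other parameters. We do not know whether Lemma 1 holds with $\kappa$ exactly $(2c-2)^{M-1}$. Finally, our learner optimizes over consistent classifiers, and we make no claim about its running time.

# Appendix

Appendix A states the two published results that we use. Appendices B to E contain the proofs for Sections 3 to 6.

## A Preliminaries

**Natarajan's lemma** [14, Lemma 29.4]. The class $\mathcal F$ has at most $(nc^2)^d$ restrictions to any $n$ points. In particular, it has at most $N$ restrictions to any set of at most $2mM$ points.

**Relative deviations** [15, Theorem 5.1]. Suppose that a family of sets has at most $N'$ traces on any $2m$ points. Let $\hat P$ be the empirical measure of $m$ independent draws from $P$, and put $\eta=\frac4m\log(8N'/\delta')$. With probability at least $1-\delta'$, every set $A$ in the family satisfies $|P(A)-\hat P(A)|\le\sqrt{\eta\max\{P(A),\hat P(A)\}}$. It follows that

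$$\Big|\sqrt{P(A)}-\sqrt{\hat P(A)}\Big|\le\sqrt\eta,\qquad P(A)\le2\hat P(A)+2\eta,\qquad\hat P(A)\le2P(A)+2\eta.\tag{5}$$

When $N'\le N^2$ and $\delta'=\delta/3$, we may take $\eta=\Delta$.

## B Proofs for Section 3

Fix $f$ and write $Z=f(X)$ and $\mathbf Z=f(\mathbf X)$. Let $\mu$ be the joint law of $(Y,Z)$. Its marginals are $p$ and $q$.

### B.1 Proof of Lemma 2

We prove a more general statement, which also serves for random transitions.

**Lemma 3.** *Let $r\in\{1,2\}$. For each label $a$, let $\phi_a:\mathcal Y^M\to\mathbb R$ satisfy $\phi_a(b^M)=\mathbb 1\{a=b\}$ for all $b$. Then*

$$\operatorname{conf}_\theta(f)\le2\sum_aT_a,\qquad\text{where }\ T_a=\frac{(2M-1)^r}{\theta^{M-1}}\,\mathbb E|\phi_a(\mathbf Y)-\phi_a(\mathbf Z)|^r.$$

*Proof.* **Effective conductance.** For a pair with $\mu(a,b)>0$, define

$$\lambda(a,b)=\inf\big\{\mathbb E(u(Y)-v(Z))^2:\ u,v:\mathcal Y\to\mathbb R,\ u(a)-v(b)=1\big\}.$$

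Clearly $\lambda(a,b)\ge\mu(a,b)>0$. The choices $(u,v)=(\mathbb 1_{\{a\}},0)$ and $(0,-\mathbb 1_{\{b\}})$ show that $\lambda(a,b)\le\min\{p_a,q_b\}$. Moreover, for all $u,v$,

$$\lambda(a,b)\,|u(a)-v(b)|^r\le\mathbb E|u(Y)-v(Z)|^r.\tag{6}$$

For $r=2$ this follows by scaling. For $r=1$, we may assume $u(a)\neq v(b)$ and apply a common affine map so that $u(a)=1$ and $v(b)=0$. Clipping both functions to $[0,1]$ does not increase $|u(Y)-v(Z)|$. After clipping, this quantity is at least its square, which proves (6).

**Conflicting pairs have small conductance.** Call $(a,b)$ *conflicting* if $a\ne b$, $\mu(a,b)>0$, $p_a\ge\theta$ and $q_b\ge\theta$. We claim that every such pair satisfies

$$\lambda(a,b)\le\min\{T_a,T_b\}.\tag{7}$$

Let $\phi$ be either $\phi_a$ or $\phi_b$. Write $\mathcal E=\mathbb E|\phi(\mathbf Y)-\phi(\mathbf Z)|^r$ and $\lambda=\lambda(a,b)$. For $0\le i\le M$, define

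$$A_i=\{Z_j=b\text{ for }j\le i,\ \ Y_j=a\text{ for }j>i\},$$

and put $\alpha_i=\mathbb E[\phi(\mathbf Y)\mid A_i]$ and $\beta_i=\mathbb E[\phi(\mathbf Z)\mid A_i]$. Then $\alpha_0=\phi(a^M)$ and $\beta_M=\phi(b^M)$, so $|\alpha_0-\beta_M|=1$. Since $\mathbb P(A_i)=q_b^ip_a^{M-i}\ge\lambda\theta^{M-1}$, Jensen's inequality gives

$$|\alpha_i-\beta_i|^r\le\frac{\mathcal E}{\lambda\theta^{M-1}}.\tag{8}$$

For $1\le i\le M$, let $B_i=\{Z_j=b\text{ for }j<i,\ Y_j=a\text{ for }j>i\}$. This event does not involve coordinate $i$, and $\mathbb P(B_i)\ge\theta^{M-1}$. Define

$$u(y)=\mathbb E[\phi(Y_1,\dots,Y_{i-1},y,Y_{i+1},\dots,Y_M)\mid B_i],$$

$$v(z)=\mathbb E[\phi(Z_1,\dots,Z_{i-1},z,Z_{i+1},\dots,Z_M)\mid B_i].$$

By independence of the coordinates, $u(a)=\alpha_{i-1}$, $v(b)=\beta_i$, and

$$u(Y_i)-v(Z_i)=\mathbb E[\phi(\mathbf Y)-\phi(\mathbf Z)\mid B_i,Y_i,Z_i].$$

Jensen's inequality gives $\mathbb E|u(Y)-v(Z)|^r\le\mathcal E/\theta^{M-1}$. By (6),

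$$|\alpha_{i-1}-\beta_i|^r\le\frac{\mathcal E}{\lambda\theta^{M-1}}.\tag{9}$$

The sequence $\alpha_0,\beta_1,\alpha_1,\beta_2,\dots,\alpha_{M-1},\beta_M$ has $2M-1$ steps, each bounded by (8) or (9). Hence $1\le(2M-1)^r\mathcal E/(\lambda\theta^{M-1})$, which proves (7).

**Foster's bound.** For every $S\subseteq\mathcal Y$, we claim that

$$\sum_{a,b\in S:\ \mu(a,b)>0}\frac{\mu(a,b)}{\lambda(a,b)}\le2|S|.\tag{10}$$

The functions $(a,b)\mapsto u(a)-v(b)$ form a subspace of $L^2(\mu|_{S\times S})$ of dimension at most $2|S|$. Let $(e_k)$ be an orthonormal basis of it. For each pair in the sum, the Cauchy–Schwarz inequality gives

$$(u(a)-v(b))^2\le\mathbb E(u(Y)-v(Z))^2\cdot\sum_ke_k(a,b)^2.$$

Thus $1/\lambda(a,b)\le\sum_ke_k(a,b)^2$. Summing against $\mu$ proves (10).

**Summing over conflicts.** By (7), a conflicting pair with $\lambda(a,b)>t$ has both labels in $S_t=\{a:T_a>t\}$. Applying (10) to $S_t$,

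$$\operatorname{conf}_\theta(f)=\int_0^\infty\sum_{(a,b)\text{ conflicting}}\frac{\mu(a,b)}{\lambda(a,b)}\,\mathbb 1\{\lambda(a,b)>t\}\,dt\le\int_0^\infty2|S_t|\,dt=2\sum_aT_a.\qquad∎$$

*Proof of Lemma 2.* Take $r=1$ and $\phi_a(\mathbf y)=\mathbb 1\{\sigma(\mathbf y)=\sigma(a^M)\}$. By $M$-unambiguity, these functions satisfy the hypothesis of Lemma 3 and have disjoint supports. Hence

$$\sum_a|\phi_a(\mathbf y)-\phi_a(\mathbf z)|\le2\cdot\mathbb 1\{\sigma(\mathbf y)\ne\sigma(\mathbf z)\}.$$

Lemma 3 now gives $\operatorname{conf}_\theta(f)\le4(2M-1)R_{\mathsf P}(f)/\theta^{M-1}$. ∎

### B.2 Proof of Lemma 1

Write $R=R(f)$ and $R_{\mathsf P}=R_{\mathsf P}(f)$. For the upper bounds we may assume $R>0$.

**The bound $(2c-1)^{M-1}$.** Both risks are polynomials in $\mu$. By continuity, we may assume that $n\mu(a,b)$ is an integer for some positive integer $n$ and all $a,b$.

Form a bipartite multigraph on a left and a right copy of $\mathcal Y$. For each $a\ne b$, place $n\mu(a,b)$ parallel edges between left $a$ and right $b$. The edge set $E$ has size $nR$. Call a tuple in $E^M$ *bad* if $\sigma$ takes different values on its vector of left endpoints and its vector of right endpoints. There are at most $n^MR_{\mathsf P}$ bad tuples.

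Partition $E$ into forests $F_1,F_2,\dots$, where $F_k$ is a maximal forest among the edges not used earlier. Then $|F_k|\le2c-1$. By maximality, the endpoints of any edge of $F_k$ are joined by a path in $F_{k'}$ for every $k'\le k$.

Consider a box $F_{k_1}\times\dots\times F_{k_M}$, and choose $i$ with $k_i$ largest. Fix an edge $e\in F_{k_i}$, joining left $a$ to right $b$. We show that the box contains a bad tuple whose $i$-th entry is $e$.

For each $j\ne i$, choose a path in $F_{k_j}$ from left $a$ to right $b$. For $j=i$, use the single edge $e$. All these paths have odd length, so we can extend them to walks of equal length by going back and forth along their last edges. Run the $M$ walks simultaneously. At each time they are all on the same side, so each step is a tuple in the box with $i$-th entry $e$. The vector of current labels starts at $a^M$ and ends at $b^M$. Since $\sigma(a^M)\ne\sigma(b^M)$, some step is bad.

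Different edges $e$ give different tuples. The number of bad tuples in the box is therefore at least

$$|F_{k_i}|\ge\frac{\prod_{j=1}^M|F_{k_j}|}{(2c-1)^{M-1}}.$$

The boxes partition $E^M$. Summing over them gives $n^MR_{\mathsf P}\ge(nR)^M/(2c-1)^{M-1}$.

**The bound $22M^2(2c-2)^{M-1}$.** Inequality (2) holds for both marginals $p$ and $q$. Hence

$$R\le2(c-1)\theta+\operatorname{conf}_\theta(f)\qquad\text{for }\theta\le1/c.$$

Take $\theta=(1-1/M)R/(2c-2)$, which is at most $1/c$. Then $\operatorname{conf}_\theta(f)\ge R/M$. Since $(1-1/M)^{M-1}\ge1/\mathrm e$, we obtain

$$R^M\le\mathrm eM(2c-2)^{M-1}\cdot\theta^{M-1}\operatorname{conf}_\theta(f).\tag{11}$$

Lemma 2 and the inequality $8\mathrm e<22$ complete the bound.

**Equality.** Given $R\in[0,1]$, set $\mu(0,0)=1-R$ and $\mu(a,0)=\mu(0,a)=R/(2c-2)$ for $a\ne0$. Then $\sigma_0(\mathbf Y)\ne\sigma_0(\mathbf Z)$ exactly when all $M$ pairs $(Y_i,Z_i)$ equal the same off-diagonal pair. This has probability $R^M/(2c-2)^{M-1}$. ∎

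### B.3 Proof of Theorem 1

The sets $\{(\mathbf x,s):\sigma(f(\mathbf x))\ne s\}$, for $f\in\mathcal F$, have at most $N$ traces on $2m$ samples. By the first inequality of (5), with probability at least $1-\delta/3$,

$$R_{\mathsf P}(f)\le\Delta\qquad\text{for all }f\in V.\tag{12}$$

Lemma 1 then gives $R(f)^M\le\kappa\Delta$. For $t\in(0,1)$, we have $\Delta<t$ once $m\ge\frac Ct\big(d\log(cMd/t)+\log(1/\delta)\big)$. Take $t=\epsilon^M/\kappa$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

By Lemma 1, realizability gives $Y=f^*(X)$ almost surely. Also $f^*\in V$ almost surely. Let $P$ be the law of $X$, and let $\hat P_1,\hat P_2$ be the empirical measures of the first and second instances of the tuples. Put $G_\theta=\{x:p_{f^*(x)}\ge\theta\}$, so that $P(G_\theta^{\,\mathrm c})=\ell(\theta)$.

**Three events.** Each of the following holds with probability at least $1-\delta/3$.

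(i) We have $f^*\in V$, and $\operatorname{conf}_\theta(f)\le8M\Delta/\theta^{M-1}$ for all $f\in V$ and $\theta>0$. This follows from (12) and Lemma 2.

(ii) The inequalities (5) hold for $\hat P_1$, with $\eta=\Delta$, on all sets $\{x:f(x)=a\}$ with $f\in\mathcal F$ and $a\in\mathcal Y$. These sets have at most $cN\le N^2$ traces.

(iii) The inequalities (5) hold for $\hat P_2$, with $\eta=K\Delta$, on all sets

$$G_\theta^{\,\mathrm c}\qquad\text{and}\qquad G_\theta\setminus\bigcup_{k\le K}H_{f_k,t},$$

where $\theta,t\in(0,1]$ and $f_1,\dots,f_K\in\mathcal F$.

To prove (iii), condition on the first instances, which are independent of the second instances. The trace of $H_{f,t}$ on $2m$ points is determined by $\lceil tm\rceil$ and by the values of $f$ on those points and on the $m$ first instances. These are at most $3m\le2mM$ points in total. The set $G_\theta$ takes at most $c+1$ values. The family thus has at most $(c+1)(1+mN^K)\le N^{K+1}$ traces, and $\frac4m\log(24N^{K+1}/\delta)\le K\Delta$.

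Assume that all three events hold. Fix $\theta\in(0,1]$ and write $G=G_\theta$. We may assume $\theta^{M-1}\ge36M^2\Delta$, since otherwise the expression in (3) exceeds $1$ for large $C$. Using $\Delta\ge1/m$, this gives

$$\sqrt\Delta\le\tau\sqrt\theta\qquad\text{and}\qquad\theta\ge m^{-1/(M-1)}.$$

**Choosing a level.** We have $t_{L-1}\le m^{-2/M}\le\theta$. Let $i\in\{1,\dots,L\}$ be least with $t_{i-1}\le\theta$, and set $t=t_i$. Then

$$(1-\tau)^4\theta\le t\le(1-\tau)^2\theta.$$

For $x\in G$, event (ii) gives $\sqrt{\hat q_{f^*}(x)}\ge(1-\tau)\sqrt\theta\ge\sqrt t$. Therefore

$$G\subseteq H_{f^*,t}.\tag{13}$$

For any $f\in\mathcal F$ and $x\in H_{f,t}$, event (ii) also gives

$$\mathbb P\big(f(X)=f(x)\big)\ge(\sqrt t-\tau\sqrt\theta)^2\ge(1-3\tau)^2\theta\ge\theta',\qquad\text{where }\theta'=(1-1/M)\theta.\tag{14}$$

**The greedy selection covers most of $G$.** Let $U_k$ be the complement of $\bigcup_{k'\le k}H_{f_{t,k'},t}$. The classifier $f^*$ is a candidate at every greedy step. By (13), $\hat P_2(U_1)\le\hat P_2(G^{\mathrm c})$, and for $1\le k<K$,

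$$\hat P_2(U_k)-\hat P_2(U_{k+1})\ge\hat P_2(U_k\cap G)\ge\hat P_2(U_K\cap G).$$

Adding these $K-1$ inequalities to $\hat P_2(U_K)\ge\hat P_2(U_K\cap G)$ yields $K\hat P_2(U_K\cap G)\le\hat P_2(G^{\mathrm c})$. Applying (iii) twice,

$$P(U_K\cap G)\le\frac2K\big(2\ell(\theta)+2K\Delta\big)+2K\Delta=\frac{\ell(\theta)}M+(8M+4)\Delta.$$

**Bounding the risk.** Suppose that $\hat g(x)\ne f^*(x)$ and $x\in G\setminus U_K$. Some selected classifier has score at least $t$ at $x$, so the classifier $f$ that $\hat g$ follows has $\hat q_f(x)\ge t$. By (14), this mistake is counted in $\operatorname{conf}_{\theta'}(f)$.

Sum the bound in (i) over the $KL$ selected classifiers, using $(\theta')^{M-1}\ge\theta^{M-1}/\mathrm e$. Adding the masses of $G^{\mathrm c}$ and $U_K\cap G$, we get

$$R(\hat g)\le\Big(1+\frac1M\Big)\ell(\theta)+(8M+4)\Delta+KL\,\frac{8\mathrm eM\Delta}{\theta^{M-1}}.$$

Since $K=4M$ and $L=O(\log m)$, this proves (3). ∎

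### C.2 Proof of Corollary 1

For (a), it suffices that $CM^3\Delta\log m\le\epsilon\theta^{M-1}$, which holds at the stated sample size.

For (b), put $\epsilon'=\epsilon/(1+2/M)$ and $\theta=\epsilon'/(c-1)\le1/c$. Then $\ell(\theta)\le\epsilon'$ by (2). Apply (a) with $\epsilon'$, and use $(1+2/M)^M\le\mathrm e^2$.

For (c), take $\theta=p_{\min}$ in (3), so that $\ell(\theta)=0$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

**Construction.** Let $K=4M$ and $A=\{a\ne0:p_a\le\theta\}$. Choose $w_a\in[0,p_a]$ for $a\in A$ with $\sum_{a\in A}w_a=w$, and set $w_a=0$ for $a\notin A$. The instance space consists of:

- points $\xi_{j,a,t}$ of mass $w_a/d$, for $j\in[d]$, $a\in A$ and $t\in[K]$;
- a point $\xi_a$ of mass $p_a-w_a$, for each $a\ne0$;
- a point $\xi_0$ of mass $p_0-(K-1)w$, which is nonnegative.

The points with first index $j$ form *block $j$*. The $K$ points with first indices $(j,a)$ form *row $(j,a)$*. For $z\in[K]^d$, define

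$$f_z(\xi_a)=a,\qquad f_z(\xi_{j,a,t})=\begin{cases}a&\text{if }t=z_j,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal F=\{f_z\}$. Labeling by any $f_z$ gives label frequencies $p$.

Each point of a block has exactly two possible labels. Two points of the same block cannot be shattered: their labels are nonzero simultaneously if they share the index $t$, and are never both nonzero otherwise. The points $\xi_a$ have fixed labels. A set with one point from each block is shattered. So the Natarajan dimension is $d$.

For an output $g$, define

$$W(g,z)=\sum_{j,a}\frac{w_a}{dw}\,\mathbb 1\{g=f_z\text{ on row }(j,a)\}\in[0,1].$$

When the target is $f_z$, we have $R(g)\ge w(1-W)$. If $g\in\mathcal F$, every incorrect row contains exactly two mistakes, so $R(g)=2w(1-W)$. It thus suffices to find a prior on $z$ under which $\mathbb P(W<1/M)>\delta$. Note that a fixed $g$ is correct on row $(j,a)$ for at most one value of $z_j$.

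Let $E_{z,j}$ be the set of tuples that meet block $j$ and have a nonzero weak label under $f_z$. All instances in such a tuple have the same label $a\in A$. Hence

$$\mathbb P(E_{z,j})\le\sum_{a\in A}M\,\frac{w_a}d\,p_a^{M-1}\le\frac\rho d,\qquad\text{where }\rho=Mw\theta^{M-1}.\tag{15}$$

By (4), one of the following two cases applies.

**Case $m\le d/(8M\rho)$.** Draw $z$ uniformly. Fix $j$, and let $z'$ be $z$ with its $j$-th entry reset to $1$. Run the learner on the targets $f_z$ and $f_{z'}$ with the same instances and the same internal randomness.

The two runs agree unless some tuple lies in $E_{z,j}\cup E_{z',j}$. The second run is independent of $z_j$. Each row of block $j$ is therefore correct in the first run with probability at most $1/K+2m\rho/d\le1/(2M)$.

Thus $\mathbb EW\le1/(2M)$. Markov's inequality gives $\mathbb P(W<1/M)\ge1/2>\delta$.

**Case $m\le\log(1/(2\delta))/(8M\rho)$.** Draw $z=(t,\dots,t)$ with $t$ uniform in $[K]$. Let $E$ be the union of the sets $E_{z,j}$ over these $K$ vectors and all $j$.

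By (15), $\mathbb P(E)\le K\rho$. Since $p_0$ is the largest entry, each $a\ne0$ has $p_a\le1/2$, and so $Mp_a^{M-1}\le1$. The first inequality in (15) therefore also gives $\mathbb P(E)\le Kw\le1/2$.

It follows that no training tuple lies in $E$ with probability at least $\exp(-2mK\rho)\ge2\delta$. This event does not depend on $t$, and on it the data are the same for all $t$. Conditionally on it, $\mathbb EW\le1/K$, so $W<1/M$ with probability at least $3/4$. Hence $\mathbb P(W<1/M)\ge3\delta/2$. ∎

### D.2 Proof of Theorem 4

The upper bounds are Corollary 1(b) and Theorem 1.

For the lower bounds, apply Theorem 3 with $p_0=1-w$ and $p_a=\theta=w/(c-1)$ for $a\ne0$. Take $w=\epsilon/(1-1/M)$ for general learners, and half this value for proper learners. In both cases $w\le1/(10M)$, so the hypotheses hold. Since $(1-1/M)^M\ge1/4$, we obtain

$$m^*\ge\frac{(c-1)^{M-1}}{32M^2\epsilon^M}\max\Big\{d,\log\frac1{2\delta}\Big\},\qquad m^*_{\rm prop}\ge\frac{(2c-2)^{M-1}}{16M^2\epsilon^M}\max\Big\{d,\log\frac1{2\delta}\Big\}.\qquad∎$$

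## E Proofs for Section 6

*Proof of Theorem 5.* Let $\psi_f(\mathbf x)=h^2(Q_{f^*(\mathbf x)},Q_{f(\mathbf x)})\in[0,1]$, and let $\hat\psi_f$ be its average over the training tuples.

**Empirical Hellinger distance.** Condition on all the instances. The class has at most $N$ restrictions to them. For each restriction $f$,

$$\mathbb E\,\frac{\Lambda(f)}{\Lambda(f^*)}\le1,\qquad\mathbb E\sqrt{\frac{\Lambda(f)}{\Lambda(f^*)}}=\prod_j\big(1-\psi_f(\mathbf x_j)\big)\le\mathrm e^{-m\hat\psi_f}.$$

By Markov's inequality and a union bound, with probability at least $1-2\delta/9$, all $f\in\mathcal F$ satisfy

$$\frac{\Lambda(f)}{\Lambda(f^*)}\le\frac{9N}\delta,\qquad\sqrt{\frac{\Lambda(f)}{\Lambda(f^*)}}\le\frac{9N}\delta\,\mathrm e^{-m\hat\psi_f}.$$

The first inequality shows that $f^*\in V$. Every $f\in V$ has $\Lambda(f)/\Lambda(f^*)\ge\delta/(9N)$, so the second gives $\hat\psi_f\le\frac3{2m}\log(9N/\delta)\le\Delta$.

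**Population Hellinger distance.** The sets $\{\psi_f>t\}$, for $f\in\mathcal F$ and $t\in[0,1]$, have at most $(2m+1)N\le N^2$ traces on $2m$ tuples. Apply (5) with $\delta'=\delta/9$, for which $\eta\le2\Delta$, and integrate over $t\in[0,1]$. With overall probability at least $1-\delta/3$, we have $f^*\in V$ and

$$\mathbb E\psi_f(\mathbf X)\le2\hat\psi_f+4\Delta\le6\Delta\qquad\text{for all }f\in V.$$

**Conflicts.** Put $\phi_a(\mathbf y)=\max\{0,\ 1-2h(Q_{\mathbf y},Q_{a^M})/\gamma\}$. Then $\phi_a(b^M)=\mathbb 1\{a=b\}$. By the triangle inequality, at most one $\phi_a$ is nonzero at any $\mathbf y$, and each $\phi_a$ is $(2/\gamma)$-Lipschitz with respect to $h$. Therefore

$$\sum_a|\phi_a(\mathbf y)-\phi_a(\mathbf z)|^2\le\frac{8\,h^2(Q_{\mathbf y},Q_{\mathbf z})}{\gamma^2}.$$

Lemma 3 with $r=2$ now gives

$$\operatorname{conf}_\theta(f)\le\frac{384M^2\Delta}{\gamma^2\theta^{M-1}}\qquad\text{for all }f\in V\text{ and }\theta>0.\tag{16}$$

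This is event (i) of Appendix C.1, with its bound multiplied by $48M/\gamma^2$. The rest of that proof does not involve the transition, so the claim about $\hat g$ follows. Inequality (11) does not involve the transition either. Combining it with (16) proves the claim about $f\in V$.

**Lower bound.** Let $Q_{\mathbf y}$ output $\sigma_0(\mathbf y)$ with probability $\gamma^2$, and an erasure symbol otherwise. Distinct diagonal vectors are then at Hellinger distance exactly $\gamma$.

In Appendix D.1, use the same erasures for all targets, and add to $E_{z,j}$ the requirement that the weak label is not erased. The bounds in (15) are multiplied by $\gamma^2$. The argument is otherwise unchanged, with $\gamma^2\rho$ in place of $\rho$. ∎
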